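\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ec}{\mathrm{Ecost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Tight bounds on the $k$-center problem for uncertain data\\ in Euclidean space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the uncertain $k$-center problem, the input points are independent random variables, and the cost is the expected value of the largest distance from a point to its center. Alipour and Jafari gave constant factor algorithms for the assigned versions of this problem and proposed finding a PTAS for them. We determine what is achievable in Euclidean space of arbitrary dimension.

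For the restricted assigned versions, the answer is the factor $3$. Under each of the expected distance, expected point and 1-center rules, there is no PTAS for any fixed $k\ge2$ unless P${}={}$NP, and the factor $3-\eps$ is NP-hard once $k$ is a large enough constant. One algorithm achieves $3+\eps$ for all three rules.

For the unrestricted assigned and the unassigned versions, the factor $1+\eps$ costs $2^{\tilde\Theta(k/\eps)}$. We give algorithms that run in $2^{\tilde O(k/\eps)}$ times near-linear time, and we show that the Exponential Time Hypothesis rules out $2^{o(k/\eps)}$ even for certain points. The algorithm for the unassigned version works for every monotone norm of the distances. In particular, it improves the time for $(1+\eps)$-approximate Euclidean $k$-median from $2^{\tilde O(k/\eps^2)}\mathrm{poly}(n,d)$ to $2^{\tilde O(k/\eps)}nd$, which essentially matches a recent conditional lower bound.
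\end{abstract}

\noindent\textbf{Keywords.} $k$-center problem, uncertain points, hardness of approximation, approximation scheme, $k$-median.

\section{Introduction}

A record in a database often describes an object by a probability distribution, because the object moves or is measured with noise. When such records are clustered, the centers must be fixed before the true positions are known. Often each record must also be attached to a center in advance, and in practice this is done by a simple rule, such as choosing the center nearest to its mean.

Alipour and Jafari \cite{AJ} analyzed three such rules for the $k$-center objective. Their paper ends with two goals: a PTAS for the assigned versions, and a treatment of objectives such as $k$-median. We show that the first goal cannot be reached when the rule is prescribed, and that their factor $3$ is the exact limit. When the assignment is free, we find the best possible running time of an approximation scheme, up to logarithmic factors in the exponent. The same method speeds up $k$-median. We begin with the definitions and the earlier work.

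\subsection*{Problem Statement}

The input consists of $n$ independent uncertain points $P_1,\dots,P_n$ in $\R^d$. Each $P_i$ is a list of at most $z$ locations, with positive probabilities that sum to one. Let $N\le nz$ be the total number of locations. We write $\hat P_i$ for the random position of $P_i$, and $\bar P_i=\E\hat P_i$ for its \emph{expected point}. Its \emph{1-center} $\tilde P_i$ is a fixed minimizer of $x\mapsto\E\|\hat P_i-x\|$. For centers $C=(c_1,\dots,c_k)$ in $\R^d$ and an assignment $A$ of the uncertain points to these centers, let
\[
\Ec_A(C)=\E\max_{i}\|\hat P_i-A(P_i)\|.
\]
The problem has three versions.
\begin{itemize}
\item \textbf{Unassigned version.} Choose $C$ to minimize $\E\max_i\min_j\|\hat P_i-c_j\|$.
\item \textbf{Unrestricted assigned version.} Choose both $C$ and $A$ to minimize $\Ec_A(C)$.
\item \textbf{Restricted assigned version.} A rule $\rho$ determines the assignment from the centers, and we choose $C$ to minimize $\Ec_\rho(C)$. The \emph{expected distance} rule $ED$ sends $P_i$ to the center $c$ that minimizes $\E\|\hat P_i-c\|$. The \emph{expected point} rule $EP$ sends it to the center nearest to $\bar P_i$. The \emph{1-center} rule $OC$ sends it to the center nearest to $\tilde P_i$. Ties go to the center of smallest index.
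\end{itemize}
The dimension is part of the input. Running times refer to a real RAM with square roots and logarithms, and the lower bounds use rational inputs. Our algorithms are randomized and succeed with probability at least $2/3$. Throughout, $0<\eps\le1/2$, $x^+=\max\{x,0\}$, and $\tilde O$ hides powers of $\log(k/\eps)$.

\subsection*{Related works}

For certain points, Gonzalez \cite{Gon} gave a 2-approximation for $k$-center. In Euclidean space, B\u{a}doiu, Har-Peled and Indyk \cite{BHI} gave a $(1+\eps)$-approximation, and B\u{a}doiu and Clarkson \cite{BC} reduced its running time to $2^{O((k/\eps)\log k)}nd$. For Euclidean $k$-median, a line of work that includes \cite{BHI,KSS,FL} has led to the running time $2^{\tilde O(k/\eps^2)}\mathrm{poly}(n,d)$; see the account in \cite{KM}. Karthik and Minzer \cite{KM} ruled out time $2^{(k/\eps)^{1-\beta}}\mathrm{poly}(n,d)$ for every $\beta\in(0,1)$, under a hypothesis called Almost ETH. Abbasi et al.\ \cite{Abb} treated all monotone norms of the distance vector, in time $2^{\tilde O(k/\eps^5)}\mathrm{poly}(n,d)$.

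Cormode and McGregor \cite{CM} defined the assigned and unassigned problems for uncertain points. Guha and Munagala \cite{GM} obtained constant factors for both in finite metrics. For $k=1$, approximation schemes appear in \cite{MSF,KrM}. For the unassigned version, Huang and Li \cite{HL} gave a PTAS when $k$ and $d$ are constants. Recently Gelten, Monemizadeh, M\"uller and Munteanu \cite{GMMM} obtained the time $2^{\tilde O(k^4/\eps^6)}nzd$, up to logarithmic factors, in every dimension.

The rule $ED$ comes from Wang and Zhang \cite{WZ}, who minimized the largest expected distance on the line. The rules $EP$ and $OC$ are due to Alipour and Jafari \cite{AJ}. For fixed $k$ in Euclidean space, their factors are $5+\eps$ for $ED$ and $OC$, and $3+\eps$ for $EP$ and for the unrestricted version. Alipour \cite{Ali} improved the factor for $ED$ to $4$. We know of no earlier lower bound that excludes a PTAS for fixed $k$.

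\section{Main results}

This section states the theorems and describes the ideas. The proofs are in Section~3.

\subsection*{Restricted assigned $k$-center problem}

Let $\alpha_2=2$, and for $k\ge3$ let
\[
\alpha_k=\max\Big\{2,\;3-\sqrt{24/m}\Big\},\qquad m=\lfloor\log_2(2k/3)\rfloor .
\]
Thus $\alpha_k\to3$ as $k\to\infty$.

\begin{theorem}\label{t:hard}
Fix $k\ge2$, $\eps>0$ and $\rho\in\{ED,EP,OC\}$. It is NP-hard to approximate the restricted assigned $k$-center problem with rule $\rho$ within the factor $\alpha_k-\eps$. This holds even if $z$ is bounded by a constant that depends on $k$ and $\eps$.
\end{theorem}

For fixed $k$, the same problem has a PTAS when the points are certain, and in a finite metric it can be solved by enumeration. The hardness comes from the rule: a tiny movement of the centers changes the assignment of all points near a bisector, and rare locations make a wrong assignment expensive. We encode a hypergraph near the bisectors, as in hardness proofs for learning halfspaces \cite{BR,HSV,ABFKP}. One copy of the encoding gives the factor $2$. Placing a copy on every edge of a hypercube raises the factor towards $3$.

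The next theorem gives the matching upper bound.

\begin{theorem}\label{t:three}
For all centers $C$, every assignment $A$ and each $\rho\in\{ED,EP,OC\}$,
\[
\Ec_\rho(C)\le3\,\Ec_A(C).
\]
Within the time bound of Theorem~\ref{t:assigned}, one can compute centers that are a $(3+\eps)$-approximation for all three restricted versions at once. For $k=2$ and $\rho\in\{ED,EP\}$, the factor $2+\eps$ is achievable.
\end{theorem}

For $ED$ and $EP$, the displayed inequality is implicit in \cite{AJ}. For $OC$ it needs a new argument, which uses both independence and Euclidean geometry. By the two theorems, unless P${}={}$NP, the infimum of the factors that can be achieved in polynomial time for every fixed $k$ is exactly $3$, under each rule. In particular, the guarantee $3+\eps$ of \cite{AJ} for $EP$ is optimal.

\subsection*{Unrestricted assigned and unassigned $k$-center problem}

For these versions the question is the running time. Write
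\[
\mathcal T(k,\eps)=2^{O((k/\eps)\log^2(k/\eps))}.
\]

\begin{theorem}\label{t:assigned}
Centers and an assignment that form a $(1+\eps)$-approximation for the unrestricted assigned version can be computed in time $\mathcal T(k,\eps)\,N(d+\log N)$.
\end{theorem}

The unassigned version is a case of a more general result. A norm $f$ on $\R^n$ is \emph{monotone} if $0\le v\le v'$ implies $f(v)\le f(v')$. An \emph{oracle} for $f$ takes $v\ge0$ and returns a nonnegative subgradient, that is, a vector $g\ge0$ with $\langle g,v\rangle=f(v)$ and $\langle g,v'\rangle\le f(v')$ for all $v'\ge0$.

\begin{theorem}\label{t:norm}
Let $x_1,\dots,x_n\in\R^d$ and let $f$ be a monotone norm. With $\mathcal T(k,\eps)$ oracle calls and $\mathcal T(k,\eps)\,nd$ further time, one can compute $k$ centers that minimize $f\big((\min_j\|x_i-c_j\|)_{i\le n}\big)$ within the factor $1+\eps$. In particular, a $(1+\eps)$-approximation can be computed
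\begin{itemize}
\item[(a)] for the unassigned $k$-center problem, in time $\mathcal T(k,\eps)\,N(d+\log N)$;
\item[(b)] for the Euclidean $k$-median problem, in time $\mathcal T(k,\eps)\,nd$.
\end{itemize}
\end{theorem}

Both algorithms repeatedly sample a badly served location, guess its cluster, and move the center of that cluster an $\eps$-fraction of the way to it. Guessing the cluster goes back to \cite{BHI}, sampling by a subgradient is from \cite{Abb}, and \cite{GMMM} also moves a guessed center towards a sampled point. Our saving comes from the fact that a successful move shrinks the squared distance to the optimal center by the \emph{factor} $1-\eps$. Hence $\tilde O(1/\eps)$ moves per center are enough. Shyamalkumar and Varadarajan \cite{SV} used a contraction of this kind for subspace approximation.

The exponent $k/\eps$ is necessary for both versions of the $k$-center problem.

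\begin{theorem}\label{t:eth}
Assume the Exponential Time Hypothesis (ETH) for randomized algorithms. There is a constant $\kappa>0$ such that no algorithm finds a $(1+\eps)$-approximation for the $k$-center problem on $n$ certain points of $\R^d$ in time $2^{\kappa k/\eps}(nd)^{O(1)}$. For every fixed $a\ge0$, this remains true on instances with $1/\eps=\Theta(k^a)$.
\end{theorem}

Table~\ref{tab} compares these results with the earlier ones.

\begin{table}[h]
\centering\small
\caption{Results in $\R^d$. Factors refer to fixed $k$. Times are for the factor $1+\eps$ and omit the dependence on the input size.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Problem & Earlier bound & Upper bound here & Lower bound\\
\midrule
Restricted, $ED$ & factor $4$ \cite{Ali} & factor $3+\eps$ & factor $\alpha_k-\eps$\\
Restricted, $EP$ & factor $3+\eps$ \cite{AJ} & factor $3+\eps$ & factor $\alpha_k-\eps$\\
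Restricted, $OC$ & factor $5+\eps$ \cite{AJ} & factor $3+\eps$ & factor $\alpha_k-\eps$\\
Unrestricted assigned & factor $3+\eps$ \cite{AJ} & time $2^{\tilde O(k/\eps)}$ & time $2^{\Omega(k/\eps)}$\\
Unassigned & time $2^{\tilde O(k^4/\eps^6)}$ \cite{GMMM} & time $2^{\tilde O(k/\eps)}$ & time $2^{\Omega(k/\eps)}$\\
General monotone norms & time $2^{\tilde O(k/\eps^5)}$ \cite{Abb} & time $2^{\tilde O(k/\eps)}$ & time $2^{\Omega(k/\eps)}$\\
$k$-median & time $2^{\tilde O(k/\eps^2)}$, see \cite{KM} & time $2^{\tilde O(k/\eps)}$ & time $2^{(k/\eps)^{1-\beta}}$ \cite{KM}\\
\bottomrule
\end{tabular}
\end{table}

\section{Proofs}

We often use the following inequalities, which are also the starting point of \cite{AJ}:
\begin{equation}\label{e:basic}
\|\bar P_i-A(P_i)\|\le\E\|\hat P_i-A(P_i)\|\le\Ec_A(C).
\end{equation}
We begin with two lemmas, one for the NP-hardness and one for the algorithms. For $c\ne c'$ let
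\[
\beta(y;c,c')=\frac{\|y-c\|^2-\|y-c'\|^2}{2\|c-c'\|}.
\]
This is the signed distance from $y$ to the bisector of $c$ and $c'$, positive on the side of $c'$. It is an affine function of $y$ whose gradient is a unit vector.

\begin{lemma}\label{l:rule}
Suppose that $\Pr[\hat P=y]\ge1-\delta$ with $\delta\le1/4$, and that all locations of $P$ are within distance $3$ of $y$. Suppose that one of the three rules assigns $P$ to $c$, and let $c'\neq c$ be another center. Then
\begin{itemize}
\item[(a)] $\|y-c\|\le\|y-c'\|+6\delta$;
\item[(b)] if $\E\|\hat P-c\|\le3$, then $\beta(y;c,c')\le6\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
For every $x$ we have $\E\|\hat P-x\|-\E\|\hat P-y\|\ge(1-2\delta)\|x-y\|$. So $\tilde P=y$, and both claims hold for $OC$. For $EP$ they follow from $\|\bar P-y\|\le3\delta$.

For $ED$, claim (a) holds because $\E\|\hat P-x\|$ is within $3\delta$ of $\|y-x\|$ for every $x$. For (b), we may assume that $\Delta=\|y-c\|-\|y-c'\|$ is positive. Since $\E\|\hat P-c\|\le\E\|\hat P-c'\|$, we have $(1-\delta)\Delta\le\delta\|c-c'\|$. Also $\|y-c\|\le3/(1-\delta)\le4$. Therefore
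\[
\beta(y;c,c')=\frac{\Delta}{\|c-c'\|}\cdot\frac{\|y-c\|+\|y-c'\|}{2}\le\frac{4\delta}{1-\delta}\le6\delta.\qedhere
\]
\end{proof}

For the second lemma, fix target points $c_1^*,\dots,c_k^*$ and tolerances $s_1,\dots,s_k>0$. They are used only in the analysis. A pair $(x,j)$ is a \emph{witness} for a tuple $C$ if
\[
\|x-c_j\|>(1+\eps)\|x-c_j^*\|+s_j .
\]
A \emph{sampler} is a randomized procedure that returns a pair $(x,j)$ when given $C$. One step of the \emph{walk} calls the sampler and replaces $c_j$ by $(1-\eps)c_j+\eps x$.

\begin{lemma}\label{l:walk}
Let some tuples be called good. Suppose that for every other tuple, the sampler returns a witness with probability at least $\pi>0$. If the walk starts with $\|c_j-c_j^*\|\le\Lambda s_j$ for all $j$, where $\Lambda>1$, then with probability at least $\pi^T$ it reaches a good tuple within $T=k\lceil(2/\eps)\ln\Lambda\rceil$ steps.
\end{lemma}

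\begin{proof}
Let $(x,j)$ be a witness. Expanding the square gives
\begin{align*}
\|(1-\eps)c_j+\eps x-c_j^*\|^2&=(1-\eps)\|c_j-c_j^*\|^2+\eps\|x-c_j^*\|^2-\eps(1-\eps)\|x-c_j\|^2\\
&\le(1-\eps)\|c_j-c_j^*\|^2,
\end{align*}
because $(1-\eps)(1+\eps)^2\ge1$. By the triangle inequality, a witness with index $j$ exists only if $\|c_j-c_j^*\|>s_j$. So, as long as every step uses a witness, each index is used at most $T/k$ times, and after $T$ steps no witness exists. A tuple without a witness is good. Until a good tuple is reached, each step uses a witness with conditional probability at least $\pi$.
\end{proof}

\subsection*{Proof of Theorem \ref{t:hard}}

Fix a small rational $\eta\in(0,1/10]$. Put $m=1$ if $k=2$. Otherwise let $m$ be as in the definition of $\alpha_k$, so that $3\cdot2^{m-1}\le k<3\cdot2^m$.

\paragraph{The construction.}
Let $(V,\mathcal E)$ be a hypergraph with $\nu$ vertices, with at least one hyperedge and no empty one. An \emph{object} is a vertex or a hyperedge. Write $\one_I\in\R^V$ for the indicator vector of $I\subseteq V$. Put $y_v=\one_{\{v\}}$ for a vertex $v$, and $y_e=\one_e/|e|$ for a hyperedge $e$.

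The points of $\{0,2\}^m$ are called \emph{sites}. A site is even or odd according to its number of nonzero coordinates. A \emph{link} is a pair $\ell=(a,b)$ of an even site $a$ and an odd site $b$ at distance $2$. There are $m2^{m-1}$ links. Fix a finite set $\Gamma$ of rational vectors in the unit ball of $\R^m$ such that $\max_{g\in\Gamma}\langle g,u\rangle\ge1-\eta$ for every unit vector $u$. For $m=1$ take $\Gamma=\{-1,1\}$.

The instance lies in $\R^m\times\R^V$, so $d=m+\nu$. Put
\[
\mu=\frac{\eta^2}{16\nu^3},\qquad J=k^2\nu+1,\qquad \gamma=\frac{\mu}{4k^2J},\qquad\delta=\frac{\gamma}{20d}.
\]
A \emph{shift} is a vector $\sigma\in\R^d$ with at most $k^2$ nonzero coordinates, each in $\{\pm\gamma,\dots,\pm J\gamma\}$. Every shift has norm at most $\mu/4$. Since $k$ is fixed, there are polynomially many shifts.

For a link $\ell=(a,b)$, an object $o$ and a shift $\sigma$, we define an uncertain point $P(\ell,o,\sigma)$. Its \emph{home} is $a$ if $o$ is a vertex, and $b$ if $o$ is a hyperedge. With probability $1-\delta$ it is at its \emph{anchor}
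\[
y(\ell,o,\sigma)=\Big(\frac{a+b}{2},\ \eta y_o\Big)+\sigma .
\]
With probability $\delta$ it is at one of its \emph{rare locations} $(\text{home}+g,\,0)$, where $g\in\Gamma$ is uniform. All these locations are within $3$ of the anchor, so Lemma~\ref{l:rule} applies. Note that $y(\ell,e,\sigma)$ is the average of the anchors $y(\ell,v,\sigma)$ over $v\in e$.

The instances consist of independent copies of these points. A rule assigns all copies of a point to the same center. Let $M=\lceil(|\Gamma|/\delta)\ln(2|\Gamma|/\eta)\rceil$. If a point has $M$ copies, then with probability at least $1-\eta/2$ each of its rare locations is taken by some copy.

Call $I\subseteq V$ \emph{independent} if it contains no hyperedge. For such a set define
\[
u_I=\frac1{2\nu^2}\Big(\one_I-\Big(1-\frac1{2\nu}\Big)\one_V\Big).
\]
We say that a center lies \emph{above} its projection to $\R^m$.

\begin{lemma}\label{l:yes}
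Let $\mathcal I$ be a nonempty family of independent sets. Take the centers $(a,\eta u_I)$ for all even sites $a$ and all $I\in\mathcal I$, and $(b,0)$ for all odd sites $b$. Under each rule, the center of $P(\ell,o,\sigma)$ is within $1+2\eta$ of the anchor and within $4$ of the rare locations. If $o$ is a hyperedge or a vertex of $\bigcup\mathcal I$, this center is within $1+2\eta$ of all locations.
\end{lemma}

\begin{proof}
We have $\|u_I\|^2\le1/(4\nu^3)$ and
\[
\|y_o\|^2-\|y_o-u_I\|^2=\frac1{\nu^2}\Big(\langle y_o,\one_I\rangle-1+\frac1{2\nu}\Big)-\|u_I\|^2 .
\]
If $o$ is a vertex of $I$, this is at least $1/(4\nu^3)$. If $o$ is a hyperedge, then $\langle y_o,\one_I\rangle\le1-1/\nu$, and it is at most $-1/(2\nu^3)$.

Let $y=y(\ell,o,0)$. The centers above the ends of $\ell$ are within $1+\frac32\eta$ of $y$, and all other centers are at distance at least $\sqrt5$. By Lemma~\ref{l:rule}(a), the distance from $y$ to the assigned center exceeds the distance from $y$ to the nearest center by at most $2\|\sigma\|+6\delta<\mu$. So the assigned center lies above an end of $\ell$. This proves the first claim.

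Now let $o$ be a hyperedge or a vertex of $\bigcup\mathcal I$. By the first paragraph, some center above the home has a squared distance to $y$ that is smaller, by at least $\eta^2/(4\nu^3)$, than that of every center above the other end. These distances are at most $2$, so they differ by at least $\mu$. Hence the assigned center lies above the home, and it is within $1+\eta$ of the rare locations.
\end{proof}

\paragraph{The case $k\ge3$.}
Dinur, Regev and Smyth \cite{DRS} proved that, for every constant $k\ge2$, it is NP-hard to distinguish 2-colorable 3-uniform hypergraphs from those that are not $k$-colorable. Here a coloring must leave no hyperedge monochromatic. Given a hypergraph, take $M$ copies of every point $P(\ell,o,\sigma)$. This instance has polynomial size.

If the hypergraph is 2-colorable, apply Lemma~\ref{l:yes} to the two color classes. This uses $3\cdot2^{m-1}\le k$ centers, and we repeat a center to reach $k$. The cost is at most $1+2\eta$.

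Suppose that the hypergraph is not $k$-colorable, and let $C$ be any $k$ centers. We show that
\begin{equation}\label{e:no}
\Ec_\rho(C)\ge(1-\eta)(\alpha_k-\eta).
\end{equation}
We may assume $\Ec_\rho(C)\le3$. Then Lemma~\ref{l:rule}(b) applies to every point, by \eqref{e:basic}. We identify centers that coincide.

Fix a link $\ell=(a,b)$. We claim that for some shift $\sigma$, every anchor $y(\ell,v,\sigma)$ with $v\in V$ is at distance more than $6\delta$ from every bisector of two centers. There are fewer than $k^2$ bisectors. For each one, select a coordinate in which its unit normal has absolute value at least $1/d$. Choose the selected coordinates of $\sigma$ independently and uniformly from $\{\gamma,\dots,J\gamma\}$, and set the others to zero. Consider one vertex and one bisector, and fix all coordinates except the one selected for that bisector. The $J$ possible signed distances are at least $\gamma/d=20\delta$ apart, so at most one lies in $[-6\delta,6\delta]$. Since $k^2\nu/J<1$, a union bound proves the claim.

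For this $\sigma$, color each vertex $v$ by the center nearest to $y(\ell,v,\sigma)$. Some hyperedge $e$ is monochromatic, say with color $c$. For every center $c'\ne c$ and every $v\in e$,
\[
\beta(y(\ell,v,\sigma);c',c)>6\delta .
\]
As $\beta$ is affine, the same holds at $y(\ell,e,\sigma)$. By Lemma~\ref{l:rule}(b), none of these points is assigned to $c'$. So $c$ receives both $P(\ell,v,\sigma)$, whose home is $a$, and $P(\ell,e,\sigma)$, whose home is $b$.

Let $c^\circ$ be the projection of $c$ to $\R^m$, and let $r_\ell=\max\{\|a-c^\circ\|,\|b-c^\circ\|\}\ge1$. By the choice of $\Gamma$, one of these two points has a rare location at distance at least $r_\ell+1-\eta$ from $c$. Some copy takes that location with probability at least $1-\eta$. With $r=\max_\ell r_\ell$, we get
\[
\Ec_\rho(C)\ge(1-\eta)(r+1-\eta).
\]

It remains to show $r\ge2-\sqrt{24/m}$, and we may assume $r<2$. There are $k$ balls of radius $r$ in $\R^m$ such that each link has both ends in one ball. Suppose that a ball with center $x$ contains $s\ge1$ sites $a_1,\dots,a_s$ of the same parity. Their pairwise squared distances are at least $8$, so
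\[
8s(s-1)\le\sum_{i,j}\|a_i-a_j\|^2\le2s\sum_i\|a_i-x\|^2\le2s^2r^2 .
\]
Hence $s\le4/(4-r^2)\le2/(2-r)$, and the ball contains at most $4/(2-r)^2$ links. Therefore $m2^{m-1}\le4k/(2-r)^2$. Since $k<6\cdot2^{m-1}$, this gives $(2-r)^2\le24/m$ and proves \eqref{e:no}. The ratio between the two cases tends to $\alpha_k$ as $\eta\to0$.

\paragraph{The case $k=2$.}
A \emph{hitting set} is a set of vertices that meets every hyperedge. For every constant $L$, given a hypergraph and $1\le\tau\le\nu$, it is NP-hard to distinguish whether there is a hitting set of size at most $\tau$ or none of size at most $L\tau$. This is the hardness of set cover \cite{BGLR}. Take $L=\lceil(8/\eta)\ln(1/\eta)\rceil$.

Now there is a single link $\ell=(0,2)$. Take $M$ copies of $P(\ell,e,\sigma)$ for each hyperedge $e$ and shift $\sigma$. Take $M'=\lfloor\eta/(\tau\delta)\rfloor$ copies of $P(\ell,v,0)$ for each vertex $v$. Note that $\eta/(2\tau)\le M'\delta\le\eta/\tau$.

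If $W$ is a hitting set of size at most $\tau$, apply Lemma~\ref{l:yes} with $\mathcal I=\{V\setminus W\}$. The probability that some copy belonging to a vertex of $W$ is at a rare location is at most $\eta$. So the cost is at most $1+2\eta+4\eta$.

Suppose that every hitting set has more than $L\tau$ vertices. In particular $\nu>L\tau$. Let $c_1,c_2$ be centers of cost at most $3$. Call a center \emph{loaded} if it receives some point $P(\ell,e,\sigma)$. We claim that some loaded center receives the points of at least $L\tau/2$ vertices. This is clear if $c_1=c_2$ or if both centers are loaded. Otherwise say that only $c_1$ is loaded, and let
\[
U=\{v\in V:\ \beta(y(\ell,v,0);c_2,c_1)>6\delta\}.
\]
By Lemma~\ref{l:rule}(b), the points of $U$ are assigned to $c_1$. If a hyperedge $e$ missed $U$, then averaging would give $\beta(y(\ell,e,0);c_2,c_1)\le6\delta$. A shift $\sigma$ by $\pm\gamma$ in a suitable coordinate lowers this value by at least $20\delta$. Then $\beta(y(\ell,e,\sigma);c_1,c_2)\ge14\delta$, so $c_2$ would be loaded. Hence $U$ is a hitting set, and the claim follows.

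The center given by the claim serves a copy located at $(-1,0)$ with probability at least $1-e^{-L\eta/8}\ge1-\eta$. It serves a copy located at $(3,0)$ with probability at least $1-\eta$. So the cost is at least $2(1-2\eta)$, and the ratio between the two cases tends to $2$ as $\eta\to0$.

In both reductions, centers of small cost yield a coloring or a small hitting set in polynomial time. So it is NP-hard both to estimate the optimum and to find the centers. \qed

\begin{remark}
In all these instances the unrestricted optimum is at most $1+2\eta$, because each point can be assigned to $(\text{home},0)$. By \eqref{e:no}, the ratio $3$ between the restricted and the unrestricted optimum, proved for $ED$ in \cite{AJ}, cannot be lowered for any of the rules. This needs no complexity assumption.
\end{remark}

\subsection*{Proof of Theorem \ref{t:three}}

Let $P$ be one of the points. Put $c=A(P)$, $c'=\rho(P)$, $Y=\|\hat P-c\|$ and $Y'=\|\hat P-c'\|$.

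\begin{lemma}\label{l:icx}
For every $t\ge0$ we have $\E(Y'-3t)^+\le3\,\E(Y-t)^+$.
\end{lemma}

\begin{proof}
For $ED$ we have $\|c-c'\|\le\E Y+\E Y'\le2\E Y$. For $EP$ we have $\|c-c'\|\le2\|\bar P-c\|\le2\E Y$. In both cases $(Y'-3t)^+\le(Y-t)^++2(\E Y-t)^+$, and Jensen's inequality gives the claim.

Consider $OC$. If $\tilde P=c$, then $c'=c$ and the claim is clear. Otherwise scale so that $\|\tilde P-c\|=1$, and let $R=\|\hat P-\tilde P\|$. Then $Y'\le R+1\le Y+2$. For $t\ge1$ this gives $Y'-3t\le Y-t$. So assume $t<1$.

Since $\tilde P$ minimizes the expected distance, zero is a subgradient of the expected distance at $\tilde P$. Thus there is a vector $u=u(\hat P)$ with $\|u\|\le1$ and $\E u=0$, such that $u=(\hat P-\tilde P)/R$ whenever $R>0$. Put $s=\langle u,c-\tilde P\rangle$. Then $|s|\le1$, $\E s=0$ and $Y^2=R^2-2Rs+1$. It is enough to prove that, at every location,
\begin{equation}\label{e:oc}
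(R+1-3t)^+\le3(Y-t)^++2(1-t)s .
\end{equation}

Suppose $Y\ge1$. The right side of \eqref{e:oc} is at least $1-t>0$. From $Y^2\ge(R-s)^2$ we get $R\le Y+s$. Since $1+(2t-1)s\le2\le2Y$,
\[
R+1-3t\le Y+s+1-3t\le3(Y-t)+2(1-t)s .
\]

Suppose $Y<1$. Then $R>0$ and $s>0$, so the right side of \eqref{e:oc} is positive. We have $(Y+1-R)(Y-1+R)=2R(1-s)$, where the first factor is nonnegative and the second is at most $R$. Hence $Y+1-R\ge2(1-s)$, and
\[
R+1-3t\le Y+2s-3t\le Y-t+2(1-t)s .\qedhere
\]
\end{proof}

Let $W\ge0$ be a random variable independent of $\hat P$. Since $\max\{Y',W\}=W+(Y'-W)^+$, the lemma with $t=W/3$ gives $\E\max\{Y',W\}\le\E\max\{3Y,W\}$. Apply this to $P_1,\dots,P_n$ in turn, with $W$ the maximum of the other $n-1$ terms. The result is $\Ec_\rho(C)\le3\,\Ec_A(C)$.

Now let $(C,A)$ be the output of Theorem~\ref{t:assigned} with accuracy $\eps/3$, and let $U=\Ec_A(C)$. The unrestricted optimum is at most each restricted optimum, so $C$ is a $(3+\eps)$-approximation for each rule.

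Finally let $k=2$. If $\|c_1-c_2\|>2U$, then $ED$ and $EP$ agree with $A$, by \eqref{e:basic}. Otherwise, moving both centers to their midpoint gives cost at most $2U$. \qed

\subsection*{Proof of Theorem \ref{t:assigned}}

It suffices to reach the factor $1+O(\eps)$, and we may assume that $q=1/\eps$ is an integer. Fix an optimal solution, of cost $\opt$, that assigns $P_i$ to $c^*_{j(i)}$. We may assume that every unused center coincides with a used one.

We start from the 4-approximation of \cite{AJ}. Let $S$ be the output of the algorithm of Gonzalez on the expected points. By \eqref{e:basic}, each $\bar P_i$ is within $\opt$ of $c^*_{j(i)}$, and hence within $2\,\opt$ of $S$. So the point of $S$ nearest to $\bar P_i$ is within $3\,\opt$ of $c^*_{j(i)}$. It follows that $B=\Ec_{EP}(S)$ satisfies $\opt\le B\le4\,\opt$. We compute $B$ by sorting the $N$ distances. If $B=0$ we are done, so assume $B>0$.

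\paragraph{Replacing the maximum by a sum.}
Taking logarithms of distribution functions is a familiar way to separate an extreme value into its terms; see, for example, \cite{GGM}. We use the following form of it. Let
\[
h(p)=\min\{-\ln(1-p),\,q\},\qquad\psi(w)=1-w+w\ln w,
\]
with $h(1)=q$ and $\psi(0)=1$. Note that $\psi\ge0$ and $\psi(1)=0$.

\begin{lemma}\label{l:lin}
Let $p_1,\dots,p_n\in[0,1]$, $F=\prod_i(1-p_i)$ and $w\in\{0,\eps,2\eps,\dots,1\}$. Put $H=\psi(w)+w\sum_ih(p_i)$. Then $H\ge1-F$. If $w$ is a multiple of $\eps$ nearest to $F$, then $H\le(1+\eps)(1-F)$.
\end{lemma}

\begin{proof}
If $w=0$, or if some $h(p_i)$ equals $q$, then $H\ge1$. Otherwise $H=1-w+w\ln(w/F)$, and this is at least $1-F$ because $\ln x\ge1-1/x$.

For the second claim, $|w-F|\le\min\{\eps/2,F,1-F\}$. If $w=0$, then $H=1\le(1+\eps)(1-\eps/2)\le(1+\eps)(1-F)$. If $w>0$, then $F>0$, and $\ln x\le x-1$ gives
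\[
H\le1-w+w\ln\frac wF\le1-F+\frac{(w-F)^2}{F}.
\]
Finally $(w-F)^2\le\frac\eps2\min\{F,1-F\}\le\eps F(1-F)$.
\end{proof}

Let $\mathcal W$ be the set of nondecreasing functions $w:[0,\infty)\to\{0,\eps,\dots,1\}$ that are constant on each interval $[a\eps B,(a+1)\eps B)$, $a=0,1,\dots$, and equal $1$ from $8B/\eps$ on. Then $|\mathcal W|\le(8q^2+1)^q$. For $w\in\mathcal W$ define
\begin{gather*}
\Psi=\int_0^\infty\psi(w(t))\,dt,\qquad f_i(c)=\int_0^\infty w(t)\,h\big(\Pr[\|\hat P_i-c\|>t]\big)\,dt,\\
\Phi_w(C)=\Psi+\sum_i\min_jf_i(c_j).
\end{gather*}
Let $A_w$ send $P_i$ to a center that minimizes $f_i$. Integrating the first claim of Lemma~\ref{l:lin} over $t$ gives
\begin{equation}\label{e:upper}
\Ec_{A_w}(C)\le\Phi_w(C)\qquad\text{for all $w\in\mathcal W$ and all $C$.}
\end{equation}

Let $Z_i$ be $(1+\eps)\|\hat P_i-c^*_{j(i)}\|+\eps B$, rounded up to a multiple of $\eps B$. Then $\E\max_iZ_i\le(1+\eps)\opt+2\eps B$, which is at most $(1+9\eps)\opt$ and at most $3B$. Let $w(t)$ be $\Pr[\max_iZ_i\le t]$ rounded to the nearest multiple of $\eps$, with ties rounded up. By Markov's inequality, $w\in\mathcal W$. We analyze the algorithm for this $w$. Put
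\[
p_i^*(t)=\Pr[Z_i>t],\qquad f_i^*=\int_0^\infty w(t)\,h(p_i^*(t))\,dt,\qquad G^*=\sum_if_i^* .
\]
Integrating the second claim of Lemma~\ref{l:lin} gives $\Psi+G^*\le(1+\eps)(1+9\eps)\opt$. Call $C$ \emph{good} if $\Phi_w(C)\le(1+\eps)(\Psi+G^*)$.

\paragraph{The sampler.}
Given $C$, let $g_i=\min_jf_i(c_j)$ and $G=\sum_ig_i$. If $G=0$, then $C$ is good and the walk stops. Otherwise the sampler works as follows.
\begin{enumerate}
\item Choose $i$ with probability $g_i/G$, and choose $j\in\{1,\dots,k\}$ uniformly.
\item Let $p(t)=\Pr[\|\hat P_i-c_j\|>t]$, and choose $t$ with density $w(t)h(p(t))/f_i(c_j)$.
\item Draw a location $x$ of $P_i$ conditioned on $\|x-c_j\|>t$, and return $(x,j)$.
\end{enumerate}

\begin{lemma}\label{l:wit}
Let all tolerances be $s_j=\eps B$. If $C$ is not good, the sampler returns a witness with probability at least $\eps^2/(8k)$.
\end{lemma}

\begin{proof}
Condition on $i$, on $j=j(i)$ and on $t$. Write $p=p(t)>0$ and $p^*=p_i^*(t)$. If the value of $Z_i$ at the location $x$ is at most $t$, then $(x,j)$ is a witness. This happens with probability at least $(p-p^*)^+/p$.

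Since $w(t)>0$, we have $\Pr[\max_{i'}Z_{i'}\le t]\ge\eps/2$, and so $p^*\le1-\eps/2$. We claim that
\[
h(p)\,\frac{(p-p^*)^+}{p}\ge\frac\eps4\big(h(p)-h(p^*)\big).
\]
This is trivial if $p\le p^*$. If $p^*<p\le1-\eps/4$, it holds because $h(p)\ge p$ and $h$ is $(4/\eps)$-Lipschitz on $[0,1-\eps/4]$. If $p>1-\eps/4$, it holds because $p-p^*\ge\eps/4$.

Now integrate over $t$. Given $i$ and $j=j(i)$, a witness is returned with probability at least
\[
\frac\eps4\Big(1-\frac{f_i^*}{f_i(c_j)}\Big)\ge\frac\eps4\Big(1-\frac{f_i^*}{g_i}\Big).
\]
So the overall probability is at least $\frac{\eps}{4k}(1-G^*/G)$. As $C$ is not good, $G>(1+\eps)G^*$, and the lemma follows.
\end{proof}

The algorithm tries every $w\in\mathcal W$ and every starting tuple in $S^k$. One of these tuples satisfies the hypothesis of Lemma~\ref{l:walk} with $\Lambda=3/\eps$. Take $\pi=\eps^2/(8k)$ and $T$ as in that lemma, and for each choice run $\lceil2\pi^{-T}\rceil$ independent walks of $T$ steps. Return $C$ and $A_w$ for the visited pair $(w,C)$ with the least $\Phi_w(C)$.

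With probability at least $2/3$, a good tuple is visited for the right $w$. Then the output has cost $(1+O(\eps))\opt$, by \eqref{e:upper}. All integrands are step functions, so one step of a walk takes time $O(kN(d+\log N+q))$. The total number of steps is $\mathcal T(k,\eps)$. \qed

\subsection*{Proof of Theorem \ref{t:norm}}

For a finite nonempty set $S$, let $v(S)$ be the vector of distances from $x_1,\dots,x_n$ to $S$. To \emph{sample against $S$} means to obtain a subgradient $g$ at $v=v(S)$ and to choose $i$ with probability $g_iv_i/f(v)$.

We may assume that there are more than $k$ distinct points, so that $\opt>0$. Fix optimal centers $c_j^*$ with clusters $Q_j\subseteq\{1,\dots,n\}$ and distance vector $v^*$. Let $j(i)$ be the cluster of $i$. For a nonempty cluster put
\[
r_j=\opt/f(\one_{Q_j}).
\]
An empty cluster takes $c_j^*$ and $r_j$ from some nonempty one. Every vector $g$ returned by the oracle satisfies
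\begin{equation}\label{e:g}
\sum_ig_iv_i^*\le\opt,\qquad\sum_ig_ir_{j(i)}\le k\,\opt .
\end{equation}
Let $U=f(v(S))$, and let $\Delta_j$ be the distance from $c_j^*$ to $S$. The triangle inequality gives $\Delta_j\one_{Q_j}\le v(S)+v^*$. Applying $f$, we get
\begin{equation}\label{e:seed}
\Delta_j\le r_j\,\frac{U+\opt}{\opt}.
\end{equation}

The starting tuple is found by adaptive sampling, in the style of \cite{AV}.

\begin{lemma}\label{l:seed}
Start with $S=\{x_1\}$. Repeat $k$ times: sample $i$ against $S$ and add $x_i$ to $S$. With probability at least $2^{-k}$, the final set has $\Delta_j\le22k\,r_j$ for all $j$.
\end{lemma}

\begin{proof}
Call cluster $j$ \emph{settled} if $\Delta_j\le4r_j$. Call $i$ \emph{useful} if cluster $j(i)$ is not settled and $v_i^*\le4r_{j(i)}$. Adding a useful point settles its cluster. If $i$ is not useful, then either $\Delta_{j(i)}\le4r_{j(i)}$ or $r_{j(i)}<v_i^*/4$. Using \eqref{e:seed} in the second case, we find in both cases that
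\[
v_i(S)\le v_i^*+\Delta_{j(i)}\le v_i^*+4r_{j(i)}+v_i^*\,\frac{U+\opt}{4\,\opt}.
\]
By \eqref{e:g}, the sum of $g_iv_i(S)$ over these indices is at most $\opt+4k\,\opt+(U+\opt)/4$. If $U>21k\,\opt$, this is at most $U/2$, so the sample is useful with probability at least $1/2$.

The value $U$ never increases, and after $k$ useful samples no useful index remains. So with probability at least $2^{-k}$ we end with $U\le21k\,\opt$. Now apply \eqref{e:seed}.
\end{proof}

Choose each starting center uniformly from $S$, and let the tolerances be $s_j=\eps r_j/k$. With probability at least $(2k+2)^{-k}$ in total, the starting tuple satisfies the hypothesis of Lemma~\ref{l:walk} with $\Lambda=22k^2/\eps$.

Call $C$ good if $f(v(C))\le(1+3\eps)\opt$. The sampler draws $i$ against $C$, chooses $j$ uniformly, and returns $(x_i,j)$. By \eqref{e:g}, the indices with
\[
v_i(C)\le(1+\eps)v_i^*+s_{j(i)}
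\]
contribute at most $(1+2\eps)\opt$ to $\sum_ig_iv_i(C)$. So if $C$ is not good, the sampled index violates this inequality with probability at least $\eps/(1+3\eps)\ge\eps/3$. If also $j=j(i)$, then $(x_i,j)$ is a witness, because $\|x_i-c_j\|\ge v_i(C)$.

Thus Lemma~\ref{l:walk} applies with $\pi=\eps/(3k)$ and $T=O((k/\eps)\log(k/\eps))$. One run reaches a good tuple with probability at least $(2k+2)^{-k}\pi^T$. We make $\lceil2(2k+2)^k\pi^{-T}\rceil$ independent runs and return the cheapest tuple visited. Each step takes one oracle call and $O(nkd)$ time. Replacing $\eps$ by $\eps/3$ proves the general statement.

For (b), $f$ is the $\ell_1$ norm and $g$ is the all-ones vector.

For (a), the input points are the $N$ locations, and $f(v)$ is the expected maximum of $|v_x|$ over the realized locations $x$. This is a monotone norm. To implement the oracle, sort the locations by decreasing $v_x$, and let $g_x$ be the probability that $x$ is the first realized location in this order. Then $\langle g,v\rangle=f(v)$, and $\langle g,v'\rangle\le f(v')$ for all $v'\ge0$. If $x$ belongs to $P_i$, then $g_x$ is the probability of $x$ times the product, over $i'\ne i$, of the probability that $\hat P_{i'}$ comes after $x$. One scan of the sorted list maintains these products, so the oracle takes time $O(N\log N)$. The same proof covers the model of \cite{GMMM}, in which a point may be absent. \qed

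\subsection*{Proof of Theorem \ref{t:eth}}

By ETH and the sparsification lemma \cite{IPZ}, there are constants $\Delta$ and $\kappa_0>0$ with the following property. No algorithm decides 3-SAT in time $O(2^{\kappa_0\nu})$ on formulas with $\nu$ variables in which each clause has three distinct variables and each variable occurs at most $\Delta$ times. As in Megiddo's reduction for two balls \cite{Meg}, we store truth values in the signs of the coordinates of the centers. Here each of the $k$ centers stores up to $\Theta(1/\eps)$ variables of its own.

Let $1\le s\le\nu$ be an integer. Color the variables greedily with $2\Delta+1$ colors, so that the variables of each clause get distinct colors. Split the color classes into blocks $V_1,\dots,V_k$ of size at most $s$, with $\nu/s\le k\le\nu/s+2\Delta+1$. Take an orthonormal basis that has a vector $b_j$ for each block and a vector $e_v$ for each variable. Put $\theta=1/(18s)$. The instance has two kinds of points.
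\begin{itemize}
\item The \emph{pins} of block $j$ are the points $39b_j\pm33e$, where $e$ ranges over all basis vectors except the $e_v$ with $v\in V_j$.
\item For a clause on variables $v_1,v_2,v_3$ in blocks $j_1,j_2,j_3$, let $\sigma_l=1$ if $v_l$ appears positively and $\sigma_l=-1$ otherwise. The clause has the point
\[
x=13(b_{j_1}+b_{j_2}+b_{j_3})+(5+\theta)(\sigma_1e_{v_1}+\sigma_2e_{v_2}+\sigma_3e_{v_3}).
\]
\end{itemize}
Since $26^2+13^2+13^2+3\cdot5^2=33^2$, we have $\|x-39b_{j_l}\|^2=33^2+30\theta+3\theta^2$ for $l=1,2,3$.

Suppose that the formula is satisfiable. Let $c_j=39b_j+y_j$, where $y_j=3\theta\sum_{v\in V_j}\pm e_v$ and the sign is positive for the true variables. Then $\|y_j\|^2\le9s\theta^2=\theta/2$. So the pins of block $j$ have squared distance at most $33^2+\theta/2$ from $c_j$. If the $l$-th literal of a clause is true, then
\[
\|x-c_{j_l}\|^2=33^2+30\theta+3\theta^2-6\theta(5+\theta)+\|y_{j_l}\|^2\le33^2+\theta/2 .
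\]

Conversely, suppose that $k$ balls of squared radius $33^2+\theta$ cover all the points. Their diameter is less than $67$. The pins $72b_j$ are more than $67$ apart, so we can number the balls so that ball $j$ contains $72b_j$. The pin $6b_j$ is more than $67$ away from $72b_{j'}$ for $j'\ne j$, so it also lies in ball $j$. Write the center of ball $j$ as $39b_j+y_j$. Whenever both pins $39b_j\pm33e$ lie in ball $j$, we have
\begin{equation}\label{e:pin}
\|y_j\|^2+66\,|\langle y_j,e\rangle|\le\theta .
\end{equation}
Taking $e=b_j$ gives $\|y_j\|<1$. Every pin of block $j$ is at distance at least $39$ from $39b_{j'}$ for $j'\ne j$, so it can lie only in ball $j$. Hence \eqref{e:pin} holds for all basis vectors except the $e_v$ with $v\in V_j$.

Set $v\in V_j$ to true exactly when $\langle y_j,e_v\rangle>0$. A clause point $x$ is at distance at least $39$ from $39b_j$ when $j\notin\{j_1,j_2,j_3\}$. So it lies in the ball of one of its own blocks, say $j=j_1$. The coordinates of $x-39b_j$ other than the one of $v_1$ have absolute values that sum to $52+2(5+\theta)\le66$. By \eqref{e:pin},
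\[
33^2+\theta\ge\|x-39b_j-y_j\|^2\ge33^2+30\theta-2\theta-2(5+\theta)\sigma_1\langle y_j,e_{v_1}\rangle .
\]
Thus $\sigma_1\langle y_j,e_{v_1}\rangle>0$, and the clause is satisfied.

The ratio of the two radii exceeds $1+\eps$ for $\eps=1/(10^5s)$. So a $(1+\eps)$-approximation decides the formula. The instance has polynomial size, and $k/\eps\le10^5(2\Delta+2)\nu$. This proves the first claim. For the second, take $s=\lceil\nu^{a/(1+a)}\rceil$. \qed

\section{Conclusion}

In Euclidean space of arbitrary dimension, the difficulty of the uncertain $k$-center problem depends on whether the assignment rule is prescribed. Under any of the three rules of \cite{AJ}, there is no PTAS even for two centers unless P${}={}$NP, and the best factor that holds for every fixed $k$ is $3$. Without a prescribed rule, the factor $1+\eps$ costs $2^{\tilde\Theta(k/\eps)}$ under ETH, just as it does for certain points. The same upper bound holds for $k$-median and for every monotone norm.

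Two quantitative gaps remain. For an individual $k\ge3$, and for $OC$ with $k=2$, we have only placed the restricted threshold between $\alpha_k$ and $3$. In the running times, a factor $\log^2(k/\eps)$ separates the exponents of Theorems~\ref{t:assigned} and~\ref{t:norm} from that of Theorem~\ref{t:eth}.

\end{document}
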